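# DGD² Needs No Spectral Gap: Sharp Guarantees for High-dimensional Recovery on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study DGD², the double-mixing algorithm of Maros and Scutari for high-dimensional regression over a network of $m$ agents with $n$ samples each. Its known guarantee needs a gossip matrix $W$ within spectral distance $\rho\lesssim\kappa^{-1}m^{-5/2}$ of exact averaging. We remove the condition on $\rho$. For every symmetric stochastic $W$, DGD² converges linearly, at the centralized rate up to constants, once $n/\max_i(W^2)_{ii}$ meets the sample requirement of the centralized problem. Its squared error is then at most of order $\operatorname{tr}(W^2)$ times the centralized one. For Gaussian sparse regression with the prescribed stepsize, we prove that both statements are sharp up to constants on every network. An accelerated variant has the same guarantees with $\sqrt\kappa$ in place of $\kappa$ and uses no gradient tracking. The main tool is a restricted eigenvalue inequality for local designs coupled through an arbitrary gossip matrix.

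## 1 Introduction

A network of $m$ agents without a server must estimate $\theta^\star\in\mathbb R^d$. Agent $j$ holds $n$ observations $y_j=X_j\theta^\star+\xi_j$, and $d$ may be much larger than $N=mn$. The estimator based on all the data solves

$$
\min_{\theta\in\mathcal K}\ \frac1m\sum_{j=1}^m\mathcal L_j(\theta),\qquad \mathcal L_j(\theta)\triangleq\frac{\|y_j-X_j\theta\|_2^2}{2n},\qquad \mathcal K\triangleq\{\theta\in\Omega:\mathcal R(\theta)\le R\},\tag{1}
$$

where the norm $\mathcal R$ encodes the structure of $\theta^\star$. Centralized projected gradient descent reaches statistical precision in $\mathcal O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number of the population loss [2]. For $s$-sparse $\theta^\star$, isotropic predictors and noise variance $\sigma^2$, it needs $N\gtrsim s\log d$ and attains squared error of order $\sigma^2s\log d/N$. This order is minimax optimal when $s\le\sqrt d$ [18].

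Maros and Scutari [1, Theorem 1] showed that DGD² matches this benchmark when its gossip matrix $W$ is very close to $J=11^\top/m$. For Gaussian designs, their condition on $\rho\triangleq\|W-J\|_2$ is

$$
\rho\lesssim\kappa^{-1}m^{-5/2}.\tag{2}
$$

Under (2), every entry of $W$ is close to $1/m$, so each mixing step is essentially a global average. This leaves two questions.

**(Q1)** On which networks does DGD² converge linearly?

**(Q2)** What accuracy does it reach on a given network, and when is this the centralized accuracy?

### 1.1 Related works

Guarantees for gradient methods on (1) over mesh networks are expressed through $\rho$. Those for distributed gradient descent have a communication cost that is linear [3] or logarithmic [4] in $d$. Gradient tracking removes the dependence on $d$ if $\rho\le\operatorname{poly}(m,\kappa)^{-1}$ [5]. The fastest of these methods combines tracking with acceleration [6]. It takes $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ iterations, each with $\widetilde{\mathcal O}(\log m/(1-\rho))$ gossip rounds. Even with Chebyshev gossip [19], this approach gives a bound of order

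$$
\sqrt\kappa\cdot\frac{\log m}{\sqrt{1-\rho}}\cdot\log\frac1\varepsilon\quad\text{rounds}.\tag{3}
$$

The dimension-free rates in [1, 5, 6] all rely on nearly exact averaging in every iteration.

The idea that the spectral gap can misrepresent a network is known in stochastic optimization. Vogels, Hendrikx and Jaggi [7] analyze decentralized SGD through an *effective number of neighbors*, which equals $m/\operatorname{tr}(W^2)$ at zero decay. See also [8]. These analyses use fresh gradient noise and global smoothness. They do not cover (1), where the same samples are reused and curvature is available only along restricted directions.

Restricted isometries of block diagonal matrices are studied in [9], for vectors that are sparse in a fixed basis and with extra logarithmic factors. Our setting is different. The agents' stacked iterates have about $ms$ free parameters, which can far exceed $N$.

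### 1.2 Major contributions

Define

$$
p_i\triangleq\sum_jw_{ij}^2,\qquad p\triangleq\max_ip_i,\qquad\chi\triangleq\sum_ip_i=\operatorname{tr}(W^2).\tag{4}
$$

We summarize the results for isotropic sparse regression. The upper bounds cover general decomposable norms and correlated sub-Gaussian designs.

**(i) Guarantees on every network.** If $n/p\gtrsim s\log d$, then DGD², with the stepsize of [1], converges linearly to squared error $\mathcal O(\chi\,\sigma^2s\log d/N)$. There is no condition on $\rho$, and $n=1$ is allowed (Theorem 2).

**(ii) Matching converses.** For every $W$, global convergence fails if $n/p\le s\log d/50$, even without noise. In the convergent regime, the factor $\chi$ is attained (Theorem 3). This answers (Q1) and (Q2) up to constants. In particular, the best spectral condition for centralized accuracy is $\rho\lesssim m^{-1/2}$, in place of (2).

**(iii) Acceleration.** An accelerated double-mixing method needs $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ iterations under the same condition. Since it tolerates local mixing, global mixing is needed only at the end. The cost of global mixing then no longer multiplies $\log(1/\varepsilon)$, as it does in (3) (Corollary 3).

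## 2 Setup and Background

For stacked vectors $\mathbf u=(u_1,\dots,u_m)$ with $u_i\in\mathbb R^d$, we use the inner product $\langle\mathbf u,\mathbf v\rangle=\frac1m\sum_iu_i^\top v_i$ and its norm $\|\cdot\|$. We write $(W\mathbf u)_i=\sum_jw_{ij}u_j$. With $H_j\triangleq X_j^\top X_j/n$ and $(H\mathbf u)_j=H_ju_j$, set

$$
\|\mathbf u\|_H^2\triangleq\langle\mathbf u,H\mathbf u\rangle,\qquad\|\mathbf u\|_{\mathcal R}^2\triangleq\frac1m\sum_i\mathcal R(u_i)^2,\qquad D(\mathbf u)\triangleq\|\mathbf u\|^2-\|W\mathbf u\|^2.
$$

The dual norm of $\mathcal R$ is $\mathcal R^*$, and $\Pi$ denotes Euclidean projection.

**Assumption 1.** *The set $\Omega$ is closed and convex, and $\theta^\star\in\mathcal K$. There are subspaces $\mathcal M\subseteq\bar{\mathcal M}$ with $\mathcal R(u+v)=\mathcal R(u)+\mathcal R(v)$ for all $u\in\mathcal M$ and $v\in\bar{\mathcal M}^\perp$.*

Let $\Psi\triangleq\sup\{\mathcal R(v):v\in\bar{\mathcal M},\|v\|_2\le1\}$ and $\nu\triangleq2\mathcal R(\Pi_{\mathcal M^\perp}\theta^\star)+R-\mathcal R(\theta^\star)$. With the choice $R=\mathcal R(\theta^\star)$ made in [1], we have $\nu=0$ whenever $\theta^\star\in\mathcal M$.

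**Assumption 2.** *$W$ is a deterministic symmetric matrix with nonnegative entries and $W1=1$.*

Applying $W$ takes one round if it is supported on the edges and self-loops of the network. We also allow matrices produced by several rounds. Since $W^2=J+(W-J)^2$,

$$
\frac1m\le p\le\frac{1+(m-1)\rho^2}{m},\qquad1\le\chi\le1+(m-1)\rho^2.\tag{5}
$$

Both upper bounds are attained by $W=(1-\rho)J+\rho I$.

In [1], curvature conditions are placed on the global and local Hessians separately. We use one condition on the Hessian after mixing.

**Assumption 3.** *There are $\tau\ge0$ and $0<\mu_0\le\ell/3$ such that, for all $\mathbf u$,*

$$
\|W\mathbf u\|_H^2\le\ell\|\mathbf u\|^2+\tau\|\mathbf u\|_{\mathcal R}^2,\tag{6}
$$

$$
\|W\mathbf u\|_H^2+\ell D(\mathbf u)\ge\mu_0\|\mathbf u\|^2-\tau\|\mathbf u\|_{\mathcal R}^2.\tag{7}
$$

We verify it for the following model. Write $\|v\|_\Sigma^2=v^\top\Sigma v$.

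**Assumption 4.** *The rows $x_{jl}$ of the matrices $X_j$ are i.i.d. and centered, with covariance $\Sigma$ satisfying $\mu I\preceq\Sigma\preceq LI$, $\mu>0$. They obey $\|x_{jl}^\top v\|_{\psi_2}\le K_x\|v\|_\Sigma$ for all $v$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the predictors.*

Throughout, $c,C>0$ denote constants that depend only on $K_x$. With $g\sim\mathcal N(0,I_d)$, let

$$
\kappa\triangleq L/\mu,\qquad\omega\triangleq\mathbb E\,\mathcal R^*(\Sigma^{1/2}g),\qquad\varsigma\triangleq\sup_{\mathcal R(v)\le1}\|v\|_\Sigma.
$$

The next proposition is our main technical result.

**Proposition 1.** *Under Assumptions 2 and 4, with probability at least $1-23m\,e^{-cn/p}$, Assumption 3 holds with*

$$
\ell=\frac{3L}2,\qquad\mu_0=c\mu,\qquad\tau=C\,\frac{p\,\omega^2}{n}.
$$

The centralized tolerance is of order $\omega^2/N$. Thus the network enters only by replacing $N$ with $n/p$.

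Assumption 3 also covers the deterministic setting of [1].

**Proposition 2.** *Let Assumption 2 hold, $\mu I\preceq\Sigma\preceq LI$, $L_g\ge L$ and $\bar H=\frac1m\sum_jH_j$. Suppose that, for all $v$ and $j$,*

$$
\tfrac\mu2\|v\|_2^2-\tau_g\mathcal R(v)^2\le v^\top\bar Hv\le L_g\|v\|_2^2+\tau_g\mathcal R(v)^2,\qquad|v^\top(H_j-\Sigma)v|\le\gamma\|v\|_2^2+\tau_\ell\mathcal R(v)^2.
$$

*Suppose also that either (a) $\rho\le1/3$ and $\rho^2\gamma\le L/8$, or (b) $\gamma\le\mu/2$. Then Assumption 3 holds with $\ell=2L_g$, $\mu_0=\mu/4$ and $\tau=2\tau_g+9(\chi-1)\tau_\ell$.*

The displayed hypotheses follow from Assumptions 3 and 4 of [1], taken on $\mathbb R^d$, together with condition (13) there. The requirement $\rho\gamma\le\mu/(108m^{3/2})$ of [1, Theorem 2] implies (a) whenever (b) fails.

## 3 Algorithm Design

Let $\nabla\mathbf L(\boldsymbol\theta)\triangleq(\nabla\mathcal L_j(\theta_j))_{j=1}^m$, and let $\Pi_{\mathcal K}$ act on each block. The DGD² iteration of [1], started at any $\boldsymbol\theta^0\in\mathcal K^m$, is

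$$
\boldsymbol\theta^{t+1}=\Pi_{\mathcal K}\Big(W\big(W\boldsymbol\theta^t-\alpha\nabla\mathbf L(W\boldsymbol\theta^t)\big)\Big).\tag{8}
$$

As observed in [1], this is projected gradient descent on a penalized loss. For acceleration we use the same loss with penalty weight $\ell$, namely $\frac1m\sum_j\mathcal L_j((W\boldsymbol\theta)_j)+\frac\ell2D(\boldsymbol\theta)$. Its gradient

$$
G(\boldsymbol\theta)=\ell\boldsymbol\theta+W\big(\nabla\mathbf L(W\boldsymbol\theta)-\ell W\boldsymbol\theta\big)
$$

takes two applications of $W$, like (8). We apply the accelerated scheme of [12, 13], whose iterates stay feasible, and restart it periodically.

**Algorithm 1: one epoch of accelerated DGD²**

**Data:** $\boldsymbol\theta^0=\boldsymbol\zeta^0\in\mathcal K^m$; $T=\lceil12\sqrt{\ell/\mu_0}\rceil$; $\eta_0=1$, and $\eta_k\in(0,1)$ solving $(1-\eta_k)/\eta_k^2=1/\eta_{k-1}^2$.

**Iterate** $k=0,\dots,T-1$:

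- **[S.1]** $\boldsymbol\phi^k=(1-\eta_k)\boldsymbol\theta^k+\eta_k\boldsymbol\zeta^k$;
- **[S.2]** $\boldsymbol\zeta^{k+1}=\Pi_{\mathcal K}\big(\boldsymbol\zeta^k-G(\boldsymbol\phi^k)/(2\ell\eta_k)\big)$;
- **[S.3]** $\boldsymbol\theta^{k+1}=(1-\eta_k)\boldsymbol\theta^k+\eta_k\boldsymbol\zeta^{k+1}$.

**Output:** $\boldsymbol\theta^T$, which starts the next epoch.

## 4 Statistical-Computational Guarantees

The estimation error is $r(\boldsymbol\theta)\triangleq\frac1m\sum_i\|\theta_i-\theta^\star\|_2^2$, and $r^t\triangleq r(\boldsymbol\theta^t)$. Define the mixed noise and the tolerance by

$$
b_i\triangleq-\sum_jw_{ij}\nabla\mathcal L_j(\theta^\star),\qquad\beta^2\triangleq\frac1m\sum_i\mathcal R^*(b_i)^2,\qquad\Delta^2\triangleq\frac{\Psi^2\beta^2}{\mu_0^2}+\frac{\beta\nu+\tau\nu^2}{\mu_0}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold with $512\Psi^2\tau\le\mu_0$.*

*(i) DGD² with $0<\alpha\le3/(4\ell)$ satisfies $r^t\le(1-\alpha\mu_0/2)^t\,r^0+32\Delta^2$.*

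*(ii) Each epoch of Algorithm 1 satisfies $r(\boldsymbol\theta^T)\le\frac14r(\boldsymbol\theta^0)+288\Delta^2$.*

*On the deterministic bound.* With Proposition 2, part (i) recovers [1, Theorem 1] up to constant factors and reduces its network terms. The coefficient $m^{3/2}\rho$ of $\tau_\ell$ becomes $\chi-1\le m\rho^2$. Also, by the Cauchy–Schwarz inequality,

$$
\beta^2\le2\mathcal R^*\Big(\frac1m\sum_j\nabla\mathcal L_j(\theta^\star)\Big)^2+2(\chi-1)\max_j\mathcal R^*(\nabla\mathcal L_j(\theta^\star))^2,
$$

so $\chi-1$ also replaces the coefficient $m^3\rho^2$ of the local noise.

### 4.1 Statistical guarantees

For random designs, the dependence on $\rho$ disappears entirely.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and suppose that*

$$
\frac np\ge C\,\frac{\Psi^2\omega^2}{\mu}.\tag{9}
$$

*For any $\lambda\ge1$, with probability at least $1-24m\,e^{-cn/p}-e^{-\lambda}$, Theorem 1 applies with the parameters of Proposition 1 and*

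$$
\beta^2\le C\chi\,\frac{\sigma^2(\omega^2+\varsigma^2\lambda)}{N}.\tag{10}
$$

*In particular, if $\nu=0$, then DGD² with $\alpha=1/(2L)$ satisfies, for all feasible starting points and all $t$,*

$$
r^t\le\Big(1-\frac c\kappa\Big)^tr^0+C\chi\,\frac{\sigma^2\Psi^2(\omega^2+\varsigma^2\lambda)}{\mu^2N}.
$$

*Algorithm 1 reaches $\varepsilon r^0$ plus a tolerance of the same order in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ iterations.*

*1) Sparse vector regression.* For $\mathcal R=\|\cdot\|_1$ we have $\varsigma^2=\max_i\Sigma_{ii}$. Denote the centralized error by $\Delta_{\rm stat}^2\triangleq\varsigma^2\sigma^2s\log d/(\mu^2N)$.

**Corollary 1.** *Let Assumptions 2 and 4 hold. Let $\theta^\star$ be $s$-sparse with $s\ge1$, $\Omega=\mathbb R^d$, $\mathcal R=\|\cdot\|_1$, $R=\|\theta^\star\|_1$ and $d\ge\max(m,2)$. If*

$$
\frac np\ge C\,\frac{\varsigma^2}{\mu}\,s\log d,\tag{11}
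$$

*then, with probability at least $1-Cd^{-2}$, the conclusions of Theorem 2 hold with tolerance $C\chi\Delta_{\rm stat}^2$.*

Three cases show the range of this result.

- **Regular graphs.** On a $k$-regular graph with weights $1/(k+1)$, we have $n/p=N/\chi=n(k+1)$. The guarantee is that of a centralized estimator with $n(k+1)$ samples, whatever the spectral gap.
- **Bottlenecks.** Join two cliques of size $m/2$ by one edge. Give weight $1/m$ to that edge and to the self-loops at its ends, and weight $2/m$ to all other edges and self-loops. Then $p\le2/m$ and $\chi\le2$, so DGD² has centralized guarantees with two rounds per iteration. Yet $1-\rho\le4/m^2$, as seen from the vector equal to $\pm1$ on the two cliques. Bound (3) therefore charges order $m\log m$ rounds per iteration.
- **Spectral conditions.** By (5), $\rho\le m^{-1/2}$ gives $p\le2/m$ and $\chi\le2$. This condition does not involve $\kappa$.

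*2) Low-rank matrix regression.*

**Corollary 2.** *Let Assumptions 2 and 4 hold. Let $\theta^\star$ be a $d_1\times d_1$ matrix of rank $k\ge1$, $\Omega=\mathbb R^{d_1\times d_1}$, $\mathcal R$ the nuclear norm, $R=\mathcal R(\theta^\star)$ and $\log m\le d_1$. If $n/p\ge C\kappa kd_1$, then, with probability at least $1-Ce^{-d_1}$, the conclusions of Theorem 2 hold with tolerance $C\chi L\sigma^2kd_1/(\mu^2N)$.*

### 4.2 Sharpness of the guarantees

The following converses hold for each gossip matrix.

**Theorem 3.** *Take the model of Corollary 1 with $x_{jl}\sim\mathcal N(0,I)$, without assuming (11). Let $\theta^\star$ have exactly $s\le\sqrt d$ nonzero entries, the smallest of magnitude $\theta_{\min}$. Run DGD² with $\alpha=1/(2L)=1/2$. For every $W$ satisfying Assumption 2, each statement below holds with probability at least $1-Cd^{-c}$.*

*(i) Suppose $\sigma=0$ and $n/p\le s\log d/50$. Then there are feasible starting points arbitrarily close to $(\theta^\star,\dots,\theta^\star)$ from which*

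$$
\max_i\|\theta_i^t-\theta^\star\|_\infty\ge\theta_{\min}\quad\text{for infinitely many }t.
$$

*(ii) Suppose $\sigma>0$, (11) holds, and $\theta_{\min}\ge\sigma\sqrt{p\log d/n}$. Then, for all feasible starting points and all $t$,*

$$
\max\{r^t,r^{t+1}\}\ge c\,\chi\,\frac{\sigma^2s\log d}{N}.
$$

In the setting of (ii), DGD² therefore attains the centralized order of error if and only if $\chi=\mathcal O(1)$. The matrices $(1-\rho)J+\rho I$ show that the order $m^{-1/2}$ in the spectral condition cannot be improved.

### 4.3 Communication complexity

Theorem 1(ii) allows $W$ to change between epochs. Let $V\triangleq C\varsigma^2s\log d/(\mu n)$, so that (11) reads $p\le1/V$.

**Corollary 3.** *Take the model of Corollary 1. Assume $m\ge2V$, which is the centralized sample condition, and let $\varepsilon\in(0,1/2]$. With probability at least $1-C/d$, Algorithm 1 can reach $r\le\varepsilon r^0+C\Delta_{\rm stat}^2$ in the following numbers of rounds.*

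*(i) Suppose the network has a one-round gossip matrix with parameter $\rho<1$. Let $W_0$ satisfy Assumption 2, take $K_0$ rounds to apply, and have $p(W_0)\le1/V$. Then the number of rounds is*

$$
\mathcal O\Big(\sqrt\kappa\,\Big[K_0\log\frac1\varepsilon+\frac{\log(2\chi(W_0))\,\log(2m)}{\sqrt{1-\rho}}\Big]\Big).
$$

*(ii) On a torus of fixed dimension $q$ and odd side length, the number of rounds is*

$$
\mathcal O\Big(\sqrt\kappa\,\Big[\lceil V^{1/q}\rceil\log\frac1\varepsilon+m^{1/q}\Big]\Big).
$$

Choosing $W_0$ by Chebyshev gossip in (i) recovers (3). If the one-round matrix already satisfies (11), then $K_0=1$, and the coefficient of $\log(1/\varepsilon)$ does not depend on the network. On the torus, $1-\rho=\mathcal O(m^{-2/q})$, so (3) is of order at least $\sqrt\kappa\,m^{1/q}\log m\log(1/\varepsilon)$. Part (ii) removes both logarithms from the term containing the diameter $m^{1/q}$.

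### 4.4 Sketch of proof of Proposition 1

The analysis in [1] treats $W-J$ as a perturbation, which forces $\rho$ to be small. We compare each mixed block $(W\mathbf u)_j$ only with the blocks $u_k$ that it averages.

For (6), a weighted Cauchy–Schwarz inequality reverses the order of averaging. Each $u_k$ is then measured by a weighted pool of its neighbors' samples. We cap the weights so that this pool has effective size of order $n/p$.

Convexity gives no such reduction for (7). There we bound squares from below by absolute values, in the spirit of the small-ball method [10]. Symmetrization and contraction [11] leave a process that would be linear in $\mathbf u$ except for the factors $\|(W\mathbf u)_j\|_\Sigma$. Replacing these by $\|u_k\|_\Sigma$ again pools the samples around each $k$. The error of this replacement is controlled by $D(\mathbf u)$, the penalty already present in DGD².

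## 5 Concluding Remarks

The diagonal of $W^2$ determines the statistical behavior of DGD². Its maximum sets the sample requirement, and its sum sets the error.

We have not optimized constants, and the constant $c$ in our rate is smaller than the $1/8$ of [1]. As in [1], the best tolerance needs $R$ close to $\mathcal R(\theta^\star)$. Matrix completion, which [1] treats by a separate argument, is not covered. The converses concern isotropic Gaussian designs and the prescribed stepsize, and the starting point in Theorem 3(i) depends on the data.

## References

[1] M. Maros and G. Scutari. DGD²: A linearly convergent distributed algorithm for high-dimensional statistical recovery. *NeurIPS*, 2022.

[2] A. Agarwal, S. Negahban, and M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

[3] Y. Ji, G. Scutari, Y. Sun, and H. Honnappa. Distributed sparse regression via penalization. *JMLR*, 2023.

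[4] Y. Ji, G. Scutari, Y. Sun, and H. Honnappa. Distributed (ATC) gradient descent for high dimension sparse regression. *IEEE Trans. Inf. Theory*, 2023.

[5] M. Maros, G. Scutari, Y. Sun, and G. Cheng. Decentralized sparse linear regression via gradient-tracking. *JMLR*, 2025.

[6] M. Maros and G. Scutari. Acceleration in distributed sparse regression. *NeurIPS*, 2022.

[7] T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

[8] Y. Takezawa, A. Koloskova, and S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

[9] A. Eftekhari, H. L. Yap, C. Rozell, and M. Wakin. The restricted isometry property for random block diagonal matrices. *Appl. Comput. Harmon. Anal.*, 2015.

[10] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

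[12] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.

[13] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[14] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.*, 1985.

[15] H. Jeong, X. Li, Y. Plan, and Ö. Yılmaz. Sub-Gaussian matrices on sets: Optimal tail dependence and applications. *Comm. Pure Appl. Math.*, 2022. arXiv:2001.10631.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[18] G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.

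[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

# Appendix

Sec. A proves Theorem 1. Sec. B states the concentration bounds we use and proves Propositions 1 and 2. Sec. C proves Theorem 2 and the corollaries. Sec. D proves Theorem 3.

## A Proof of Theorem 1

Let $\mathcal U\triangleq(\mathcal K-\theta^\star)^m$ be the set of feasible errors. It is closed and convex and contains $0$.

We first recall the cone inequality of [2]. Let $\theta^\star+v\in\mathcal K$, and let subscripts denote projections. Decomposability and the triangle inequality give

$$
R\ge\mathcal R(\theta^\star+v)\ge\mathcal R(\theta^\star)-2\mathcal R(\theta^\star_{\mathcal M^\perp})+\mathcal R(v_{\bar{\mathcal M}^\perp})-\mathcal R(v_{\bar{\mathcal M}}).
$$

Hence $\mathcal R(v)\le2\mathcal R(v_{\bar{\mathcal M}})+\nu\le2\Psi\|v\|_2+\nu$. So every $\mathbf u\in\mathcal U$ satisfies $\|\mathbf u\|_{\mathcal R}\le2\Psi\|\mathbf u\|+\nu$. Using $512\Psi^2\tau\le\mu_0$ and Young's inequality, we obtain for $\mathbf u\in\mathcal U$

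$$
\tau\|\mathbf u\|_{\mathcal R}^2\le\frac{\mu_0}{64}\|\mathbf u\|^2+2\tau\nu^2,\qquad\langle\mathbf b,\mathbf u\rangle\le\beta\|\mathbf u\|_{\mathcal R}\le\frac{\mu_0}8\|\mathbf u\|^2+\frac{8\Psi^2\beta^2}{\mu_0}+\beta\nu.\tag{12}
$$

### A.1 Proof of part (i)

Let $u_i^t=\theta_i^t-\theta^\star$ and $A\triangleq W(I-\alpha H)W$, a symmetric operator. Then (8) reads

$$
\mathbf u^{t+1}=\Pi_{\mathcal U}(A\mathbf u^t+\alpha\mathbf b).\tag{13}
$$

We have $\langle\mathbf u,A\mathbf u\rangle=\|\mathbf u\|^2-D(\mathbf u)-\alpha\|W\mathbf u\|_H^2$, with $0\le D(\mathbf u)\le\|\mathbf u\|^2$. Also $\alpha\ell\le3/4\le1-\alpha\mu_0$. Applying (7) for the upper bound and (6) for the lower bound gives

$$
|\langle\mathbf u,A\mathbf u\rangle|\le(1-\alpha\mu_0)\|\mathbf u\|^2+\alpha\tau\|\mathbf u\|_{\mathcal R}^2.
$$

Apply this to $\mathbf u\pm\mathbf v$ and polarize. For all $\mathbf u,\mathbf v$,

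$$
|\langle\mathbf v,A\mathbf u\rangle|\le\frac{1-\alpha\mu_0}2\big(\|\mathbf u\|^2+\|\mathbf v\|^2\big)+\alpha\tau\big(\|\mathbf u\|_{\mathcal R}^2+\|\mathbf v\|_{\mathcal R}^2\big).\tag{14}
$$

Since $0\in\mathcal U$, the projection in (13) satisfies $r^{t+1}\le\langle\mathbf u^{t+1},A\mathbf u^t+\alpha\mathbf b\rangle$. By (12) and (14),

$$
r^{t+1}\le\Big(\frac{1-\alpha\mu_0}2+\frac{\alpha\mu_0}{64}\Big)(r^t+r^{t+1})+\frac{\alpha\mu_0}8r^{t+1}+8\alpha\mu_0\Delta^2.
$$

The total coefficient of $r^{t+1}$ on the right is at most $1/2$. Therefore $r^{t+1}\le(1-\alpha\mu_0/2)r^t+16\alpha\mu_0\Delta^2$. Iterating proves (i). ∎

### A.2 Proof of part (ii)

Let $\mathbf u^k,\mathbf z^k,\mathbf v^k\in\mathcal U$ be the errors of $\boldsymbol\theta^k,\boldsymbol\zeta^k,\boldsymbol\phi^k$, and let $r=\|\mathbf u^0\|^2$. In error coordinates, and up to an additive constant, the penalized loss is

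$$
F(\mathbf u)=\tfrac12Q(\mathbf u)-\langle\mathbf b,\mathbf u\rangle,\qquad Q(\mathbf u)\triangleq\|W\mathbf u\|_H^2+\ell D(\mathbf u).
$$

It is convex, and $F(0)=0$. By (6), $Q(\mathbf u)\le2\ell\|\mathbf u\|^2+\tau\|\mathbf u\|_{\mathcal R}^2$ for all $\mathbf u$. By (7) and (12),

$$
F(\mathbf u)\ge\frac{\mu_0}4\|\mathbf u\|^2-8\mu_0\Delta^2\qquad(\mathbf u\in\mathcal U).\tag{15}
$$

Write $\eta=\eta_k$ and $\mathbf g=\nabla F(\mathbf v^k)$. Since $\mathbf u^{k+1}-\mathbf v^k=\eta(\mathbf z^{k+1}-\mathbf z^k)$,

$$
\begin{aligned}
F(\mathbf u^{k+1})&=(1-\eta)\big[F(\mathbf v^k)+\langle\mathbf g,\mathbf u^k-\mathbf v^k\rangle\big]+\eta\big[F(\mathbf v^k)-\langle\mathbf g,\mathbf v^k\rangle\big]\\
&\quad+\eta\langle\mathbf g,\mathbf z^{k+1}\rangle+\frac{\eta^2}2Q(\mathbf z^{k+1}-\mathbf z^k).
\end{aligned}
$$

By convexity, the two brackets are at most $F(\mathbf u^k)$ and $F(0)=0$. The optimality condition of the projection in [S.2], tested at $0$, gives

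$$
\langle\mathbf g,\mathbf z^{k+1}\rangle\le\ell\eta\big(\|\mathbf z^k\|^2-\|\mathbf z^{k+1}\|^2-\|\mathbf z^{k+1}-\mathbf z^k\|^2\big).
$$

Let $Z=\max_{0\le k\le T}\|\mathbf z^k\|^2$. By (12), $\frac\tau2\|\mathbf z^{k+1}-\mathbf z^k\|_{\mathcal R}^2\le\mu_0Z/32+4\mu_0\Delta^2$. Combining these bounds,

$$
\frac{F(\mathbf u^{k+1})}{\eta_k^2}+\ell\|\mathbf z^{k+1}\|^2\le\frac{1-\eta_k}{\eta_k^2}F(\mathbf u^k)+\ell\|\mathbf z^k\|^2+\frac{\mu_0Z}{32}+4\mu_0\Delta^2.
$$

Telescope, using $\eta_0=1$ and $T\le16\ell/\mu_0$. For $1\le k\le T$,

$$
\frac{F(\mathbf u^k)}{\eta_{k-1}^2}+\ell\|\mathbf z^k\|^2\le\ell r+\frac{\ell Z}2+4T\mu_0\Delta^2.\tag{16}
$$

The recursion for $\eta_k$ gives $\frac12\le\eta_k^{-1}-\eta_{k-1}^{-1}\le1$, so $k/2\le\eta_{k-1}^{-1}\le k$. Insert (15) in (16) and maximize over $k$, noting that $\|\mathbf z^0\|^2=r$. This yields $\ell Z/2\le\ell r+12T^2\mu_0\Delta^2$.

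Now (16) at $k=T$ gives $F(\mathbf u^T)\le8\ell r/T^2+64\mu_0\Delta^2$. By (15) and $T^2\ge144\ell/\mu_0$,

$$
\|\mathbf u^T\|^2\le\frac{32\ell}{\mu_0T^2}\,r+288\Delta^2\le\frac r4+288\Delta^2.\qquad∎
$$

## B Curvature Bounds for the Mixed Hessian

For a bounded set $\mathcal T\subset\mathbb R^d$ containing $0$ and for $\lambda\ge0$, put

$$
\Gamma_\lambda(\mathcal T)\triangleq\mathbb E\sup_{v\in\mathcal T}g^\top\Sigma^{1/2}v+\sqrt\lambda\,\sup_{v\in\mathcal T}\|v\|_\Sigma.
$$

We use three published results.

**(F1)** [15, Theorem 1.1]. Let $X\in\mathbb R^{N\times d}$ have rows as in Assumption 4, and let $B$ be a fixed matrix. With probability at least $1-3e^{-\lambda}$,

$$
\sup_{v\in\mathcal T}\big|\,\|BXv\|_2-\|B\|_F\|v\|_\Sigma\,\big|\le C\|B\|_2\,\Gamma_\lambda(\mathcal T).
$$

**(F2)** Talagrand's comparison inequality [16, Sec. 8.6]. Suppose a random vector $h$ satisfies $\|h^\top v\|_{\psi_2}\le a\|v\|_\Sigma$ for all $v$. Then $\sup_{v\in\mathcal T}|h^\top v|\le Ca\,\Gamma_\lambda(\mathcal T)$ with probability at least $1-2e^{-\lambda}$.

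**(F3)** A consequence of [17, Lemma 1]. For independent standard normal $g_i$ and weights $a_i\ge0$, we have $\sum_ia_ig_i^2\le2\sum_ia_i+3\lambda\max_ia_i$ with probability at least $1-e^{-\lambda}$.

We also use $\|\sum_iY_i\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2$ for independent centered $Y_i$ [16, Proposition 2.6.1].

### B.1 Proof of Proposition 1

Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. Hence there is $c_1\in(0,1]$, depending only on $K_x$, with $\mathbb E|x_{jl}^\top v|\ge c_1\|v\|_\Sigma$ for all $v$. Set

$$
\delta=(c_1/40)^2,\qquad\tau_0=\frac{C_*p\,\omega^2}{n},\qquad\lambda=\frac{n}{C_*p},
$$

where $C_*\ge2/\delta$ is a sufficiently large constant depending only on $K_x$. We show that the failure probability is at most $23me^{-\lambda}$, so we may assume $\lambda\ge1$.

Define a norm on $\mathbb R^d$ by $\|v\|_\circ^2=\|v\|_\Sigma^2+\tau_0\mathcal R(v)^2$. Its unit ball $\mathcal T$ satisfies

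$$
\Gamma_\lambda(\mathcal T)\le\omega/\sqrt{\tau_0}+\sqrt\lambda=2\sqrt\lambda.
$$

For stacked vectors, $\|\mathbf u\|_\Sigma^2$ and $\|\mathbf u\|_\circ^2$ denote averages of the squared block norms. By homogeneity, it suffices to consider the compact set $\mathcal S=\{\mathbf u:\|\mathbf u\|_\circ=1\}$.

For $\mathbf u\in\mathcal S$, write $\hat{\mathbf u}=W\mathbf u$, $a_j=\|\hat u_j\|_\Sigma$ and $a_k'=\|u_k\|_\Sigma$. Expanding the square and using Assumption 2,

$$
D_\Sigma(\mathbf u)\triangleq\frac1m\sum_{j,k}w_{jk}\|\hat u_j-u_k\|_\Sigma^2=\|\mathbf u\|_\Sigma^2-\|\hat{\mathbf u}\|_\Sigma^2.\tag{17}
$$

The same identity with $I$ in place of $\Sigma$ shows that $0\le D_\Sigma\le LD$. Moreover,

$$
\sum_ja_j^2\le\sum_k(a_k')^2\le m,\qquad a_j^2\le\Big(\sum_kw_{jk}a_k'\Big)^2\le pm.\tag{18}
$$

**Step 1: capped weights and the upper bound.** Let

$$
q_{jk}=w_{jk}+\frac{\delta w_{jk}^2}{p},\qquad\pi_{jk}=\frac{w_{jk}^2}{q_{jk}},
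$$

with $\pi_{jk}=0$ when $w_{jk}=0$. Then

$$
w_{jk}=\sqrt{q_{jk}\pi_{jk}},\qquad\sum_kq_{jk}\le1+\delta,\qquad\sum_j\pi_{jk}\le1,\qquad\pi_{jk}\le p/\delta.
$$

Fix $k$, and let $B$ be diagonal with entry $\sqrt{\pi_{jk}/n}$ on each sample of agent $j$. Then $\|B\|_F\le1$ and $\|B\|_2\Gamma_\lambda(\mathcal T)\le2(\delta C_*)^{-1/2}$. Apply (F1) with $C_*$ large and take a union bound over $k$. With probability at least $1-3me^{-\lambda}$,

$$
\sum_j\pi_{jk}\,v^\top H_jv\le(1+\delta)^2\|v\|_\circ^2\qquad\text{for all }k,v.\tag{19}
$$

By Cauchy–Schwarz, $\hat u_j^\top H_j\hat u_j\le(1+\delta)\sum_k\pi_{jk}u_k^\top H_ju_k$. Averaging over $j$ and using (19),

$$
\|W\mathbf u\|_H^2\le(1+\delta)^3\|\mathbf u\|_\circ^2\le\tfrac32L\|\mathbf u\|^2+\tfrac32\tau_0\|\mathbf u\|_{\mathcal R}^2.
$$

This is (6), with $\tau=3\tau_0/2$.

**Step 2: a signed process.** Let $\epsilon_{jl}$ be independent uniform signs, independent of the data. Define

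$$
h_j=\frac1n\sum_l\epsilon_{jl}x_{jl},\qquad\Lambda(\mathbf u)=\frac1m\sum_ja_jh_j^\top\hat u_j,\qquad f(\mathbf u)=2\sqrt{D_\Sigma(\mathbf u)}+2\sqrt\delta.
$$

We claim that

$$
\mathbb P\big(\exists\,\mathbf u\in\mathcal S:\Lambda(\mathbf u)>f(\mathbf u)\big)\le5me^{-\lambda}.\tag{20}
$$

The vector $\sum_jw_{jk}h_j$ satisfies the hypothesis of (F2) with $a=C\sqrt{p/n}$. Also $\sqrt{p/n}\,\Gamma_\lambda(\mathcal T)\le2/\sqrt{C_*}$. So for $C_*$ large, with probability at least $1-2me^{-\lambda}$,

$$
\Big(\sum_jw_{jk}h_j\Big)^{\!\top}v\le\delta\|v\|_\circ\qquad\text{for all }k,v.\tag{21}
$$

Assume (19) and (21), and split

$$
\Lambda(\mathbf u)=\frac1m\sum_ka_k'\Big(\sum_jw_{jk}h_j\Big)^{\!\top}u_k+\frac1m\sum_{j,k}w_{jk}(a_j-a_k')\,h_j^\top u_k.
$$

The first term is at most $\delta$ by (21). By Cauchy–Schwarz, the second is at most

$$
\Big(\frac1m\sum_{j,k}q_{jk}(a_j-a_k')^2\Big)^{1/2}\Big(\frac1m\sum_{j,k}\pi_{jk}(h_j^\top u_k)^2\Big)^{1/2}.
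$$

Since $(h_j^\top v)^2\le v^\top H_jv$, the right factor is at most $1+\delta$ by (19). For the left factor, use $|a_j-a_k'|\le\|\hat u_j-u_k\|_\Sigma$ on the first part of $q_{jk}$, and $(a_j-a_k')^2\le a_j^2+(a_k')^2$ on the second. The rows and columns of $(w_{jk}^2/p)$ sum to at most one. So (17) and (18) give

$$
\frac1m\sum_{j,k}q_{jk}(a_j-a_k')^2\le D_\Sigma(\mathbf u)+2\delta.
$$

Thus $\Lambda\le\delta+(1+\delta)\sqrt{D_\Sigma+2\delta}\le f$ on $\mathcal S$, which proves (20).

**Step 3: symmetrization and contraction.** Let

$$
Y(\mathbf u)=\frac1N\sum_{j,l}a_j\big(\mathbb E|x_{jl}^\top\hat u_j|-|x_{jl}^\top\hat u_j|\big),
$$

and let $Y'$ be the same process built from an independent copy of the data. For fixed $\mathbf u\in\mathcal S$, (18) gives

$$
\operatorname{Var}Y'(\mathbf u)\le\frac n{N^2}\sum_ja_j^4\le\frac pn\le\frac\delta2.
$$

By Chebyshev's inequality, $\mathbb P(Y'(\mathbf u)\le\sqrt\delta)\ge1/2$. Conditioning on the original data therefore gives the first inequality in

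$$
\begin{aligned}
\mathbb P\Big(\sup_{\mathcal S}[Y-2f]>\sqrt\delta\Big)&\le2\,\mathbb P\Big(\sup_{\mathcal S}[Y-Y'-2f]>0\Big)\\
&\le4\,\mathbb P\Big(\sup_{\mathcal S}\Big[\frac1N\sum_{j,l}\epsilon_{jl}\,|a_jx_{jl}^\top\hat u_j|-f\Big]>0\Big).
\end{aligned}
$$

For the second inequality, multiply the summands of $Y-Y'$ by the signs $\epsilon_{jl}$. This preserves the law of the process. If the signed sum exceeds $2f$, then the part from one of the two data sets exceeds $f$.

Next we remove the absolute values. For bounded functions $\varphi,t$ on $\mathcal S$, let $M_\pm=\sup(\varphi\pm t)$. Then

$$
\sup(\varphi+|t|)=\max(M_+,M_-),\qquad\sup(\varphi-|t|)\le\min(M_+,M_-).
$$

So a uniform sign $\epsilon$ satisfies $\mathbb P(\sup(\varphi+\epsilon|t|)>0)\le\mathbb P(\sup(\varphi+\epsilon t)>0)$. Apply this to one sign at a time, conditioning on the data and the other signs. The resulting process is $\Lambda-f$. By (20), with probability at least $1-20me^{-\lambda}$,

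$$
Y(\mathbf u)\le4\sqrt{D_\Sigma(\mathbf u)}+5\sqrt\delta\qquad\text{for all }\mathbf u\in\mathcal S.\tag{22}
$$

**Step 4: the lower bound.** Apply $t^2\ge2c_1a_j|t|-c_1^2a_j^2$ with $t=x_{jl}^\top\hat u_j$, and average over the samples. Using $\mathbb E|x_{jl}^\top\hat u_j|\ge c_1a_j$, then (17) and (22),

$$
\|W\mathbf u\|_H^2\ge c_1^2\|\hat{\mathbf u}\|_\Sigma^2-2c_1Y(\mathbf u)\ge c_1^2\big(\|\mathbf u\|_\Sigma^2-D_\Sigma\big)-8c_1\sqrt{D_\Sigma}-10c_1\sqrt\delta.
$$

Now $8c_1\sqrt{D_\Sigma}\le c_1^2/4+64D_\Sigma$ and $10c_1\sqrt\delta=c_1^2/4$. Since $\|\mathbf u\|_\Sigma^2+\tau_0\|\mathbf u\|_{\mathcal R}^2=1$,

$$
\|W\mathbf u\|_H^2+65D_\Sigma(\mathbf u)\ge c_1^2\|\mathbf u\|_\Sigma^2-\frac{c_1^2}2=\frac{c_1^2}2\big(\|\mathbf u\|_\Sigma^2-\tau_0\|\mathbf u\|_{\mathcal R}^2\big).
$$

Divide by $65$ and use $D_\Sigma\le\ell D$. This gives (7) with $\mu_0=c_1^2\mu/130\le\ell/3$. Events (19) and (22) fail with total probability at most $23me^{-\lambda}$. ∎

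### B.2 Proof of Proposition 2

Assume (a). Put $E=W-J$ and $\mathbf u^\perp=\mathbf u-J\mathbf u$. Then $\|E\|_F^2=\chi-1$, and

$$
\|E\mathbf u\|\le\rho\|\mathbf u^\perp\|,\qquad\|E\mathbf u\|_{\mathcal R}^2\le(\chi-1)\|\mathbf u\|_{\mathcal R}^2,\qquad\|J\mathbf u\|_{\mathcal R}\le\|\mathbf u\|_{\mathcal R}.
$$

Since $\rho^2(L+\gamma)\le L/4$, the local hypothesis gives

$$
\|E\mathbf u\|_H^2\le\tfrac L4\|\mathbf u^\perp\|^2+(\chi-1)\tau_\ell\|\mathbf u\|_{\mathcal R}^2.
$$

The global hypothesis controls $\|J\mathbf u\|_H^2=\bar u^\top\bar H\bar u$, where $\bar u$ is the block average. Now (6) and (7) follow from

$$
\tfrac12\|J\mathbf u\|_H^2-\|E\mathbf u\|_H^2\le\|W\mathbf u\|_H^2\le2\|J\mathbf u\|_H^2+2\|E\mathbf u\|_H^2
$$

and $\ell D(\mathbf u)\ge\ell(1-\rho^2)\|\mathbf u^\perp\|^2\ge\frac{16}9L\|\mathbf u^\perp\|^2$.

If (b) holds and (a) fails, then $\rho>1/3$, so $9(\chi-1)\ge1$. Jensen's inequality gives $\|W\mathbf u\|_{\mathcal R}\le\|\mathbf u\|_{\mathcal R}$. The local hypothesis then yields

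$$
\tfrac\mu2\|W\mathbf u\|^2-\tau_\ell\|\mathbf u\|_{\mathcal R}^2\le\|W\mathbf u\|_H^2\le\tfrac32L\|W\mathbf u\|^2+\tau_\ell\|\mathbf u\|_{\mathcal R}^2.
$$

Both claims follow from $\|W\mathbf u\|^2+D(\mathbf u)=\|\mathbf u\|^2$. ∎

## C Proofs of Theorem 2 and Corollaries 1–3

### C.1 Proof of Theorem 2

Proposition 1 and (9) give Assumption 3 with $512\Psi^2\tau\le\mu_0$ and $3/(4\ell)=1/(2L)$. It remains to prove (10).

Condition on the noise. The vector $b_i=\frac1n\sum_jw_{ij}X_j^\top\xi_j$ satisfies the hypothesis of (F2) with $a=C\sigma_i$, where

$$
\sigma_i^2\triangleq\frac1{n^2}\sum_jw_{ij}^2\|\xi_j\|_2^2.\tag{23}
$$

Apply (F2) to the unit ball of $\mathcal R$ and integrate the tail. The conditional $L^\lambda$ norm of $\mathcal R^*(b_i)^2$ is then at most $C\sigma_i^2(\omega^2+\varsigma^2\lambda)$. By Minkowski's and Markov's inequalities, with probability at least $1-e^{-\lambda}$,

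$$
\beta^2\le C(\omega^2+\varsigma^2\lambda)\,\frac1m\sum_i\sigma_i^2=C\,\frac{\omega^2+\varsigma^2\lambda}{nN}\sum_jp_j\|\xi_j\|_2^2.
$$

By (F3), with probability at least $1-e^{-n/p}$, the last sum is at most $\sigma^2(2n\chi+3n)\le5\sigma^2n\chi$. This proves (10). ∎

### C.2 Proofs of Corollaries 1 and 2

For Corollary 1, let $\mathcal M=\bar{\mathcal M}$ be the vectors supported on the support of $\theta^\star$. Then $\nu=0$, $\Psi^2\le s$ and $\omega^2\le2\varsigma^2\log(2d)$. Take $\lambda=2\log d$. Since $\varsigma^2\ge\mu$ and $m\le d$, condition (11) implies both (9) and $me^{-cn/p}\le d^{-2}$.

For Corollary 2, use the subspaces determined by the row and column spaces of $\theta^\star$, as in [2]. They give $\nu=0$ and $\Psi^2\le2k$. Also $\varsigma^2\le L$. A standard Gaussian $d_1\times d_1$ matrix has expected operator norm at most $2\sqrt{d_1}$, so the Sudakov–Fernique inequality gives $\omega^2\le4Ld_1$ [16, Ch. 7]. Take $\lambda=d_1$ in Theorem 2. ∎

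### C.3 Proof of Corollary 3

By Corollary 1, an epoch that uses a matrix with $p\le1/V$ maps error $r$ to at most $r/4+C\chi\Delta_{\rm stat}^2$. This holds for all feasible inputs on one event of probability at least $1-Cd^{-2}$. Each schedule below uses at most $d$ distinct matrices, so a union bound gives the stated probability.

*(i)* Let $\bar W$ be the one-round matrix and $\mathsf T_K$ the Chebyshev polynomial of degree $K$. Set $W_1=\mathsf T_K(\bar W/\rho)/\mathsf T_K(1/\rho)$, or $W_1=\bar W$ if $\rho=0$. This matrix is symmetric, fixes $1$, and satisfies

$$
\|W_1-J\|_2\le2\big(1+\sqrt{1-\rho}\big)^{-K}.
$$

For some $K=\mathcal O(\log(2m)/\sqrt{1-\rho})$, the right side is at most $1/m$. Then $W_1$ has nonnegative entries, and (5) gives $p(W_1)\le2/m\le1/V$ and $\chi(W_1)\le2$.

Run $\lceil\log_4(1/\varepsilon)\rceil$ epochs with $W_0$. The error is then at most $\varepsilon r^0+C\chi(W_0)\Delta_{\rm stat}^2$. Another $\lceil\log_4\chi(W_0)\rceil$ epochs with $W_1$ give the claim. Each epoch applies its matrix $2T=\mathcal O(\sqrt\kappa)$ times.

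*(ii)* Let $k=m^{1/q}$. For $K\le(k-1)/2$, averaging over the box of radius $K$ satisfies Assumption 2, with $p=(2K+1)^{-q}$ and $\chi=mp$.

This average takes $qK$ rounds. Indeed, let $S$ be the shift along one axis and $B_K=\sum_{|j|\le K}S^j$. Then $B_{K+1}=(S+S^{-1})B_K-B_{K-1}$, with $B_0=I$ and $B_{-1}=-I$. Each step of this recursion needs one exchange between neighbors.

Let $\underline K$ be the least $K\ge0$ with $(2K+1)^q\ge V$. Run $\lceil\log_4(1/\varepsilon)\rceil$ epochs. In the epoch that is followed by $j$ others, use radius

$$
\max\big\{\underline K,\ \lceil2^{-j/q}(k-1)/2\rceil\big\}.
$$

That epoch has $p\le1/V$ and $\chi\le2^j$. The final error is therefore at most

$$
\varepsilon r^0+C\Delta_{\rm stat}^2\sum_{j\ge0}4^{-j}2^j=\varepsilon r^0+2C\Delta_{\rm stat}^2.
$$

The radii sum to $\mathcal O((\underline K+1)\log(1/\varepsilon)+k)$, which gives the stated number of rounds. ∎

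## D Proof of Theorem 3

We may assume that $d$ is large, since otherwise the probability bound is vacuous.

Let $e=\operatorname{sign}(\theta^\star)\in\{0,\pm1\}^d$. For $g\in\mathbb R^d$, select the $s$ coordinates outside the support of $\theta^\star$ where $|g|$ is largest. Let $z(g)$ equal $\operatorname{sign}(g)$ on these coordinates and zero elsewhere. For $0\le t\le\theta_{\min}$, both points $\theta^\star+t(-e\pm z(g))$ lie in $\mathcal K$.

Call $g$ *good* if

$$
g^\top z(g)\ge\frac s2\sqrt{\log d}\qquad\text{and}\qquad g^\top e\le\frac s4\sqrt{\log d}.
$$

**Lemma 1.** *For large $d$, a standard Gaussian vector is good with probability at least $1-2d^{-1/32}$.*

*Proof.* Since $g^\top e\sim\mathcal N(0,s)$, the second condition fails with probability at most $d^{-1/32}$. For the first, split the coordinates outside the support into $s$ blocks of size at least $\sqrt d-2$. For large $d$, each coordinate exceeds $\frac12\sqrt{\log d}$ in magnitude with probability at least $d^{-1/4}$. Some block has no such coordinate with probability at most $s\exp(-(\sqrt d-2)d^{-1/4})\le d^{-1/32}$. ∎

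### D.1 Proof of part (i)

Here $\mathbf b=0$. We use a two-step energy of the kind used for threshold networks in [14]:

$$
\Phi(\mathbf u,\mathbf v)\triangleq\tfrac12\|\mathbf u\|^2+\tfrac12\|\mathbf v\|^2-\langle\mathbf u,A\mathbf v\rangle.
$$

It is symmetric in its arguments. By (13), $\mathbf u^{t+1}$ minimizes $\Phi(\cdot,\mathbf u^t)$ over $\mathcal U$. Hence $\Phi(\mathbf u^{t+1},\mathbf u^t)$ is nonincreasing in $t$.

**A starting point with negative energy.** Choose an agent $j$ with $p_j=p$, and assume that its first predictor $x_{j1}$ is good. Let $z=z(x_{j1})$. For $0<\varepsilon\le\theta_{\min}$, define

$$
u_k=-\varepsilon w_{jk}\,e,\qquad v_k=\varepsilon w_{jk}\,z.
$$

Then $\mathbf u\pm\mathbf v\in\mathcal U$ and $\|W\mathbf u\|=\|W\mathbf v\|$. Put $S=m\|\mathbf u\|^2=m\|\mathbf v\|^2=\varepsilon^2sp$, and $P=ps\log d/n\ge50$.

Since $(W\mathbf v)_j=\varepsilon pz$, the single sample $x_{j1}$ gives

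$$
m\|W\mathbf v\|_H^2\ge\frac{\varepsilon^2p^2(x_{j1}^\top z)^2}{n}\ge\frac{SP}4.
$$

The vector $\mathbf u$ is deterministic. So $m\|W\mathbf u\|_H^2$ is a weighted sum of independent squared standard normals, with weight $\varepsilon^2s\,((W^2)_{ij})^2/n$ for each sample of agent $i$. These weights sum to $m\|W\mathbf u\|^2\le S$. Each is at most $Sp/n$, because $(W^2)_{ij}\le p$.

Apply (F3) with $\lambda=s\log d/24$. On an event of probability at least $1-d^{-1/24}$ that does not depend on $\varepsilon$, we get $m\|W\mathbf u\|_H^2\le2S+SP/8$. Therefore

$$
m\,\Phi(\mathbf u-\mathbf v,\mathbf u+\mathbf v)=2S+\frac m2\|W\mathbf u\|_H^2-\frac m2\|W\mathbf v\|_H^2\le S\Big(3-\frac P{16}\Big)\le-\frac S8.
$$

Start at $\mathbf u^0=\mathbf u+\mathbf v$, which tends to $0$ with $\varepsilon$. Then $\Phi(\mathbf u^{t+1},\mathbf u^t)\le-S/(8m)$ for all $t$.

**Escape.** Suppose that $\|u_i^{t+1}\|_\infty<\theta_{\min}$ for all $i$. On the set $\{\|v\|_\infty<\theta_{\min}\}$, the function $v\mapsto\|\theta^\star+v\|_1-\|\theta^\star\|_1$ is positively homogeneous. Hence $a\mathbf u^{t+1}\in\mathcal U$ for all $a$ near $1$. Optimality of the projection then gives $\langle\mathbf u^{t+1},A\mathbf u^t\rangle=r^{t+1}$, so

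$$
\tfrac12(r^t-r^{t+1})=\Phi(\mathbf u^{t+1},\mathbf u^t)\le-\frac S{8m}.
$$

If this held for all large $t$, then $r^t\to\infty$. That is impossible, since $\mathcal U$ is bounded. ∎

### D.2 Proof of part (ii)

Let $\delta^2=\chi\sigma^2s\log d/N$. We construct a feasible error of norm $\mathcal O(\delta)$ whose inner product with $\mathbf b$ is of order $\delta^2$.

Given the noise, each $b_i/\sigma_i$ is standard Gaussian, with $\sigma_i$ as in (23). Call $i$ good if $b_i/\sigma_i$ is good. Let $t_i=\sigma\sqrt{p_i\log d/n}\le\theta_{\min}$. Set $v_i=t_i(z(b_i)-e)$ for good $i$, and $v_i=0$ otherwise. Then $\mathbf v\in\mathcal U$ and $\|\mathbf v\|^2\le2\delta^2$.

By Lemma 1 and Markov's inequality, with probability at least $1-4d^{-1/32}$, the good indices carry at least half of $\sum_it_i\sigma_i$. On that event,

$$
\langle\mathbf b,\mathbf v\rangle\ge\frac{s\sqrt{\log d}}{8m}\sum_it_i\sigma_i=\frac{\sigma s\log d}{8m\sqrt n}\sum_i\sqrt{p_i}\,\sigma_i.
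$$

By Cauchy–Schwarz, $\sqrt{p_i}\,\sigma_i\ge\frac1n\sum_jw_{ij}^2\|\xi_j\|_2$. Summing over $i$,

$$
\sum_i\sqrt{p_i}\,\sigma_i\ge\frac1n\sum_jp_j\|\xi_j\|_2.
$$

The sum $\sum_jp_j\|\xi_j\|_2$ has mean at least $\sqrt{2/\pi}\,\sigma\chi\sqrt n$ and is $\sqrt{p\chi}$-Lipschitz in the noise. By Gaussian concentration, it is at least $\sigma\chi\sqrt n/2$ with probability at least $1-e^{-cn/p}$. Consequently,

$$
\langle\mathbf b,\mathbf v\rangle\ge\delta^2/16.\tag{24}
$$

Intersect these events with the event of Corollary 1. Since $\nu=0$, (10) gives

$$
\langle\mathbf b,\mathbf u\rangle\le2\sqrt s\,\beta\|\mathbf u\|\le C\delta\|\mathbf u\|\qquad(\mathbf u\in\mathcal U).
$$

The first bound in (12) is now homogeneous. Applying (14) to normalized vectors therefore gives $|\langle\mathbf u',A\mathbf u\rangle|\le\|\mathbf u\|\|\mathbf u'\|$ for all $\mathbf u,\mathbf u'\in\mathcal U$.

Finally, test the optimality condition of (13) at $\mathbf v$:

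$$
\tfrac12\langle\mathbf b,\mathbf v\rangle\le\tfrac12\langle\mathbf b,\mathbf u^{t+1}\rangle+\langle\mathbf u^{t+1},\mathbf v\rangle-\langle A\mathbf u^t,\mathbf v\rangle+\langle A\mathbf u^t,\mathbf u^{t+1}\rangle-\|\mathbf u^{t+1}\|^2.
$$

Let $M=\max\{\|\mathbf u^t\|,\|\mathbf u^{t+1}\|\}$. By (24) and the bounds above, $\delta^2/32\le C\delta M+M^2$, which forces $M\ge c\delta$. None of the events depends on $t$ or on the starting point. ∎
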